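# Specialization of first-order ANIL for generic orthogonal erf teachers above an inner learning-rate threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based meta-learning is believed to work by acquiring a representation shared across tasks. For nonlinear networks, this belief rests largely on experiments and on numerical solutions of order-parameter equations. We prove it for the first-order almost-no-inner-loop (FO-ANIL) algorithm on two-layer erf networks, with Gaussian inputs of dimension $N\to\infty$ and a teacher whose hidden units are orthogonal with distinct norms. We assume that the inner learning rate and the number of examples per task exceed explicit constants, and that the outer learning rate is small. From random initialization, each teacher direction is then recovered by exactly one student unit after a sharply determined number of tasks, of order $N\log N$, and all surplus units vanish. No overparameterization is needed. If the inner learning rate is large enough, one training example per task suffices. In that regime, a teacher with equal norms is also recovered with high probability by a student of the same width.

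## I. Introduction

A learner that has met many related tasks should need few examples to solve the next one. Model-agnostic meta-learning (MAML) pursues this goal by training an initialization for gradient descent [1]. Experiments attribute its success to the reuse of features, which led to the ANIL algorithm, where only the last layer adapts to each task [2].

Rigorous support for this picture comes mainly from linear networks. Collins *et al.* proved that MAML and ANIL recover a shared subspace [3]. Yüksel *et al.* treated overparameterized FO-ANIL, and found that finite training sets make it unlearn the orthogonal complement [4]. For nonlinear networks, global convergence is known in the kernel regime, where the features barely move [5]. One step of multitask training of a ReLU network is also known to recover a shared subspace [6]. A nonlinear representation is more than a subspace, however: the individual hidden units have to be found.

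Wang, Yip and Li introduced a teacher-student model for this question [7]. They derived order-parameter equations in the manner of Saad and Solla [8], assuming many examples per task. Numerical integration showed that the student units specialize when the inner learning rate is large enough. Two obstacles separate this observation from a theorem. FO-ANIL does not follow the gradient of the meta-generalization error, so landscape arguments do not apply. Also, the standard justification of order-parameter equations [9] covers $O(N)$ updates, during which nothing is learned from a random start.

Here we prove specialization for the stochastic algorithm itself, for orthogonal teachers with distinct norms and under the conditions of Theorem 1. The main new ingredient is a monotonicity property that forces a winner-take-all competition among the student units. It holds for every number of examples and every teacher norm. To our knowledge, this is the first global convergence theorem in which a gradient-based meta-learner recovers the individual units of a nonlinear teacher.

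Several elements have precedents. For a linear activation and infinitely many examples, the mean dynamics is Oja's subspace rule [10]. Search phases of length $N\log N$ were analyzed in Ref. [11]. Sequential recovery was proved for multi-spiked tensors [12] and for mildly overparameterized single-task networks of high information exponent [13]. A winner-take-all effect caused by imbalanced initialization in ReLU networks appears in Ref. [14]. We follow the trajectory from saddle to saddle, in the spirit of Ref. [15].

Section II sets up the problem and Sec. III develops the teacher-student analysis. Section IV states and proves the results, and Sec. V concludes. Technical estimates are given in the appendices.

## II. The Meta-learning Problem and the Algorithm

We use the model of Ref. [7]. The meta-teacher has orthogonal weight vectors $B_m=\sqrt{T_m}\,e_m\in\mathbb R^N$, $m=1,\dots,M$, with $|e_m|=1$. Each task draws $u\sim\mathcal N(0,I_M)$ and labels an input $\xi\sim\mathcal N(0,I_N)$ by
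$$\sigma=\frac1{\sqrt M}\sum_m u_m\,g(B_m\cdot\xi),\qquad g(x)=\operatorname{erf}(x/\sqrt2).$$
It supplies $P$ training examples, indexed by $\mu$, and $V$ validation examples, indexed by $\nu$. All draws are independent.

The meta-learner has $K\ge M$ units, initialized independently as $J_k\sim\mathcal N(0,q_0I_N/N)$ with $q_0>0$. For each arriving task, FO-ANIL takes one inner step from a zero head and one outer step:
$$w_k=\frac{\eta_w}{P\sqrt K}\sum_\mu\sigma^\mu g(J_k\cdot\xi^\mu),$$
$$J_k\leftarrow J_k+\frac{\eta_J}{NV\sqrt K}\sum_\nu\Big[\sigma^\nu-\frac1{\sqrt K}\sum_iw_i\,g(J_i\cdot\xi^\nu)\Big]w_k\,g'(J_k\cdot\xi^\nu)\,\xi^\nu .\tag{1}$$
We write $J_k^t$ for the weights after $t$ tasks. The meta-generalization error $\epsilon_g^{\rm meta}$ is half the mean square of the bracket in Eq. (1) on a fresh task. The parameters $K,M,P,V,q_0,\eta_w$ and $T_m$ stay fixed as $N\to\infty$, and constants $C$ may depend on them.

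## III. Teacher-student Analysis

### A. Order parameters

Put $\phi=\sqrt{\pi/2}\,g$, so that $\phi'(x)=e^{-x^2/2}$, and define
$$b_m=\beta_m^2=\frac{T_m}{1+T_m},\qquad f_m=\arcsin b_m,\qquad \bar f=\sum_mf_m,$$
$$c=\frac{2\eta_w}{\pi K},\qquad \vartheta=\frac1P,\qquad \varepsilon=\frac{2c\,\eta_J}{\pi M},\qquad \gamma=\frac\varepsilon N .$$
Let $x_k=J_k\cdot\xi$, $\psi_m=\phi(B_m\cdot\xi)$ and $\hat\sigma=\sum_mu_m\psi_m$. Equation (1) becomes $J_k\leftarrow J_k+\gamma\,\Xi_k$, where
$$\Xi_k=\frac1V\sum_\nu h_k^\nu\xi^\nu,\qquad h_k=\Big[\hat\sigma-c\sum_i\hat w_i\phi(x_i)\Big]\hat w_k\phi'(x_k),\qquad \hat w_k=\frac1P\sum_\mu\hat\sigma^\mu\phi(x_k^\mu).$$

We measure time by $\tau=\gamma t$. The order parameters are
$$R_{km}=J_k\cdot e_m,\qquad D_{kl}=J_k^\perp\cdot J_l^\perp ,$$
where $\perp$ is the projection orthogonal to all $e_m$. The $m$th column of $R$ is denoted $R^m$.

We use the Gaussian integral [8]
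$$\mathbb E[\phi(J\cdot\xi)\phi(J'\cdot\xi)]=\arcsin\frac{J\cdot J'}{\sqrt{(1+|J|^2)(1+|J'|^2)}} .$$
With $z_{km}=R_{km}/\sqrt{1+|J_k|^2}$, it gives
$$F_{km}:=\mathbb E[u_m\hat w_k]=\arcsin(\beta_mz_{km}),$$
$$W_{ki}:=\mathbb E[\hat w_k\hat w_i]=(1-\vartheta)(FF^\top)_{ki}+\vartheta\,\mathbb E\Big[\sum_m\psi_m^2\,\phi(x_k)\phi(x_i)\Big].\tag{2}$$
The large-$P$ approximation of Ref. [7] replaces $W$ by $FF^\top$. We keep the exact expression.

### B. Dynamics of the order parameters

Gaussian integration by parts in the validation input yields
$$\mathbb E\,\Xi_k=\sum_m(H_m)_{kk}R_{km}e_m-\sum_iS_{ki}J_i .$$
Here $H_m$ is diagonal and $S$ is symmetric:
$$(H_m)_{kk}=\frac{b_m\,\chi(\beta_mz_{km})}{1+|J_k|^2},\qquad \chi(x)=\frac{\arcsin x}{x\sqrt{1-x^2}}=1+\tfrac23x^2+\cdots,$$
$$S_{ki}=cW_{ki}\,\mathbb E[\phi'(x_k)\phi'(x_i)]+\delta_{ki}\Big\{c\sum_lW_{kl}\,\mathbb E[\phi(x_l)\phi''(x_k)]-\sum_mF_{km}\,\mathbb E[\psi_m\phi''(x_k)]\Big\}.$$
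All Taylor coefficients of $\chi$ are nonnegative. With the positive semidefinite matrix $\mathcal N_{kl}=V^{-1}\mathbb E[h_kh_l]$, the order-parameter equations are
$$\dot R^m=(H_m-S)R^m,\qquad \dot D=-SD-DS+\varepsilon\mathcal N .\tag{3}$$
The equation for $R$ at $D=0$ will be called the *mean flow*.

The coefficients are built from Gaussian averages of functions with bounded derivatives of all orders. They are therefore smooth in $(R,D)$ up to the boundary of $\{D\succeq0\}$, and we extend them smoothly beyond it. Equations (3) are equivariant under signed permutations of the students and under sign changes of the columns of $R$.

**Lemma 1.** *Let $\varepsilon\to0$ as $N\to\infty$. Until it leaves a fixed bounded set, the process $(R,D)$ differs by at most $(1+\tau)\,o_{\mathbb P}(N^{-1/2})$ from a path that solves Eqs. (3) with an additive forcing of the same size. The $o_{\mathbb P}$ is uniform in $\tau$.*

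The proof is in Appendix A.

### C. Competition for one teacher unit

Fix $m$ and omit it from the notation. Suppose that some students lie on the axis $e=e_m$, with $J_k=\ell_ke$, and that every other student lies on another teacher axis. Students on different axes have $W_{ki}=0$ by oddness. Such configurations are thus invariant under the mean flow, and different axes evolve independently.

By symmetry, take $\ell_k\ge0$. Put $z=\ell/\sqrt{1+\ell^2}$ and $\phi_z(x)=\phi(\ell x)$ with $x\sim\mathcal N(0,1)$, so that $\psi=\phi_\beta$. Then $F(z)=\mathbb E[\psi\phi_z]=\arcsin\beta z$, and
$$W(z,z')=\mathbb E[\phi_z\Omega_{z'}],\qquad \Omega_{z'}=(1-\vartheta)F(z')\,\psi+\vartheta\,(\psi^2+\bar f-f)\,\phi_{z'} .$$
On the axis, the mean flow is $\dot\ell_k=F\,\partial_{\ell_k}F-c\sum_iW(z_k,z_i)\,\partial_{\ell}\arcsin(zz_i)|_{\ell=\ell_k}$. Since $dz/d\ell=(1-z^2)^{3/2}$, this reads
$$\dot z_k=(1-z_k^2)^3F(z_k)F'(z_k)\Big[1-\sum_i\Lambda(z_k,z_i)\Big],\tag{4}$$
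$$\Lambda(z,z')=\frac{c\,z'}{\beta}\,\frac{W(z,z')}{F(z)}\sqrt{\frac{1-\beta^2z^2}{1-z^2z'^2}} .$$

The condition $\Lambda_m(\beta_m,\beta_m)>1$ for every $m$ is equivalent to
$$\eta_w>\eta_*(P):=\frac{\pi K}2\max_m\frac{f_m}{(1-\vartheta)f_m^2+\vartheta\,[\mathbb E\psi_m^4+(\bar f-f_m)f_m]} .\tag{5}$$
Because $\mathbb E\psi_m^4>f_m^2$, it holds for all $P$ as soon as $\eta_w\ge\eta_*(\infty)=\pi K/(2\min_mf_m)$.

**Lemma 2 (winner takes all).** *Assume Eq. (5).*

*(i) For $z,z'\in(0,\beta]$, we have $\partial_z\log\Lambda(z,z')\le-z(\beta^2-z'^2)$ and $\frac d{dz}\Lambda(z,z)>0$. Hence $\Lambda(z,z)=1$ has a unique root $z_*\in(0,\beta)$, and this root is simple.*

*(ii) Consider a solution on the axis with $e^{-b\tau}\ell_k\to Y_k$ as $\tau\to-\infty$, where $|Y_1|>|Y_k|>0$ for $k\ne1$. As $\tau\to+\infty$, $|z_1|\to z_*$ and $z_k\to0$ for $k\neq1$, exponentially fast.*

*Proof.* Part (i) is proved in Appendix B. For (ii), take all $Y_k>0$. All the $z_k$ solve the same nonautonomous scalar equation, so they stay positive and ordered.

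The leader cannot cross $z_*$, because the bracket in Eq. (4) is at most $1-\Lambda(z_1,z_1)$. It is also bounded away from zero for $\tau\ge0$, because $\Lambda(z,z')=O(z'^2)$ makes the bracket positive when $z_1$ is small.

Let $\mathcal U$ be a primitive of $1/[(1-z^2)^3FF']$, so that $\mathcal U(z)=b^{-1}\log z+O(1)$ on $(0,z_*]$. By (i),
$$\frac d{d\tau}\big[\mathcal U(z_1)-\mathcal U(z_k)\big]=\sum_i\big[\Lambda(z_k,z_i)-\Lambda(z_1,z_i)\big]\ge\tfrac12\Lambda(z_1,z_1)(\beta^2-z_*^2)(z_1^2-z_k^2).$$
The gap on the left increases, so $z_1-z_k$ is bounded below for $\tau\ge0$. The gap therefore grows linearly, and $z_k$ decays exponentially. The leader then solves the one-student equation with an exponentially small perturbation. It converges exponentially to the simple root $z_*$. ∎

From now on $z_m$ denotes the root for teacher $m$, and
$$\ell_m=\frac{z_m}{\sqrt{1-z_m^2}}\in(0,\sqrt{T_m}),\qquad A_m=b_m\,\chi(\beta_mz_m)>b_m .$$

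### D. Matched states

A *$j$-matched state* has $D=0$, one *active* student at $\pm\ell_me_m$ for each $m\le j$, and all other students at zero. We call the latter *idle* and denote their set by $\mathcal I$.

A matched state is an equilibrium of the mean flow. By symmetry, $S$ and $\mathcal N$ are diagonal there. They vanish on $\mathcal I$, and $S$ has the entry $(1-z_m^2)A_m>0$ at the student matched to teacher $m$.

**Lemma 3.** *Assume Eq. (5) and one of the following:*

*(a) $P\ge2+6(1+T_{\min})/T_{\min}^2$, where $T_{\min}=\min_mT_m$;*

*(b) $\eta_w\ge\eta_0$, for a suitable constant $\eta_0(K,P,T_1,\dots,T_M)$.*

*At every $j$-matched state, the Jacobian of the mean flow restricted to the columns $R^1,\dots,R^j$ is then Hurwitz: its eigenvalues have negative real parts.*

*Moreover, at distance $\rho$ from that state in the variables $(R,D)$, the idle blocks satisfy*
$$S^{\mathcal I}=aD^{\mathcal I}+O(\rho^2),\qquad H_m^{\mathcal I}=b_m(I-\operatorname{diag}D^{\mathcal I})+O(\rho^2),\qquad \mathcal N^{\mathcal I}=nD^{\mathcal I}+O(\rho^2),\tag{6}$$
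*with $a=c\bar f/P$ and a constant $n>0$ depending on $j$.*

The proof is in Appendix C.

## IV. Results

### A. Learning the meta-representation

**Theorem 1.** *In the model of Sec. II, let $K\ge M$, $P,V\ge1$ and $T_1>\dots>T_M>0$. Assume $\eta_w>\eta_*(P)$, together with condition (a) or (b) of Lemma 3. Let $N\to\infty$ and $\eta_J=\eta_J(N)\to0$, at any rate. Put*
$$t_m=\frac{\pi^2KM}{8\,\eta_w\eta_J}\,\frac{1+T_m}{T_m}\,N\log N ,$$
*and fix $\zeta\in(0,1)$. There are random distinct indices $k_1,\dots,k_M$ and random signs $s_m$ such that, in probability,*
$$\big|J^t_{k_m}-\mathbf 1_{\{t>t_m\}}\,s_m\ell_me_m\big|\to0\quad(m\le M),\qquad |J_k^t|\to0\quad(k\notin\{k_1,\dots,k_M\}).\tag{7}$$
*The convergence is uniform over all $t\in[\zeta t_1,\,t_M/\zeta]$ with $|t/t_m-1|\ge\zeta$ for every $m$.*

Since $\eta_J$ may decrease arbitrarily slowly, a diagonal argument gives a version at constant learning rate. For every sufficiently small fixed $\eta_J$ and all large $N$, the errors in Eq. (7) are below $\zeta$ with probability at least $1-\zeta$. Thus $O(N\log N)$ tasks suffice.

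*Proof.* Put $L=\log N$ and $\delta=\max(\varepsilon,1/L)$. The time $t_m$ corresponds to $\tau=L/(2b_m)$.

We may couple the initializations so that $\sqrt NR^m(0)=\Gamma_m$ for all $N$, where the $\Gamma_m\sim\mathcal N(0,q_0I_K)$ are independent. Convergence in probability can be checked along subsequences. We may therefore assume that $\varepsilon L$ has a limit in $[0,\infty]$, and that the bounds of Lemma 1 and $|D(0)-q_0I|\le N^{-1/3}$ hold almost surely for large $N$.

The remaining argument is deterministic, apart from one null set of $\Gamma$. It also shows that the path stays in a fixed bounded set, as Lemma 1 requires.

**Step 1: the search phase.** By symmetry, Eqs. (3) have a solution $R=0$, $D=q(\tau)I$ with $q(0)=q_0$. On it $S=S_0(q)I$, and
$$\dot q=-2S_0(q)\,q+\varepsilon\,[nq+O(q^2)],\qquad S_0(q)=\frac{a\arcsin[q/(1+q)]}{(1+q)\sqrt{1+2q}} .$$
It follows that $q\le C[\varepsilon+(1+\tau)^{-1}]$ and
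$$\frac d{d\tau}\frac1q=2a-\frac{\varepsilon n}q+O(q+\varepsilon).$$

Let $\theta=\kappa L$, with a small constant $\kappa\in(0,1/(2b_1))$. Integrating the last equation gives
$$\frac{\delta}{q(\theta)}=\frac{2a\,\delta\,(1-e^{-\varepsilon n\theta})}{\varepsilon n}+o(1),$$
which has a finite positive limit.

For small $\kappa$, Gronwall's inequality keeps the true path within $N^{-1/4}$ of $(0,qI)$ on $[0,\theta]$. Hence
$$\dot R^m=[\lambda_m(\tau)+O(N^{-1/4})]R^m+(1+\tau)\,o(N^{-1/2}),\qquad \lambda_m=\frac{b_m}{1+q}-S_0(q)=b_m-O(q).$$
Set $r_m(\tau)=N^{-1/2}\exp\int_0^\tau\lambda_m$. The function $\sqrt N\,r_m$ grows exponentially, so variation of constants gives
$$R^m(\theta)/r_m(\theta)\to\Gamma_m,\qquad r_m(\theta)=N^{b_m\kappa-1/2+o(1)} .\tag{8}$$

**Step 2: coordinates on a plateau.** Near a $j$-matched state, let $U$ be the deviation of the first $j$ columns from their matched values. For $m>j$ write $R^m=r_my_m$, where the scalar $r_m$ obeys $\dot r_m=b_mr_m$. Put $r=\sum_{m>j}r_m$ and $D=\delta\hat D$. Then
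$$\dot y_m=(H_m-S-b_m)y_m,\qquad \dot{\hat D}=-S\hat D-\hat DS+(\varepsilon/\delta)\mathcal N .\tag{9}$$

We split the variables in two groups.

- The *slow* variable $\omega$ consists of $\hat D^{\mathcal I}$ and the idle parts $y_m^{\mathcal I}$.
- The *fast* variable $v$ consists of $U$, the active parts of the $y_m$, and the other entries of $\hat D$ minus their stationary values. These values are $(\varepsilon/\delta)\mathcal N_{kk}/(2S_{kk})$ on the active diagonal, evaluated at the matched state, and zero elsewhere.

The vector field is smooth in $v,\omega,\delta,(r_m)$ and $\varepsilon/\delta$, and it vanishes when $v$, $\delta$ and $r$ do. Its linear part in $v$ is block triangular. The diagonal blocks are the Hurwitz matrix of Lemma 3 and negative diagonal matrices.

As long as $\omega$ is bounded and $v$ and $r$ are small, an adapted Euclidean norm and Eq. (6) therefore give
$$\frac{d|v|}{d\tau}\le-\lambda|v|+C(\delta+r),\qquad \dot\omega=\delta\,\mathcal F(\omega)+\Upsilon,\qquad \Upsilon=O\big((|v|+\delta+r)^2\big).\tag{10}$$
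Here $\lambda\in(0,b_M)$ is a constant, and $\omega'=\mathcal F(\omega)$ is the system
$$(\hat D^{\mathcal I})'=-2a(\hat D^{\mathcal I})^2+(\varepsilon/\delta)\,n\hat D^{\mathcal I},\qquad (y_m^{\mathcal I})'=-(a\hat D^{\mathcal I}+b_m\operatorname{diag}\hat D^{\mathcal I})\,y_m^{\mathcal I}.\tag{11}$$
The idle-active block of $S$ contributes only to $\Upsilon$, because it is $O(|v|+\delta+r)$ and multiplies components of $v$. Equation (11) keeps $\hat D^{\mathcal I}$ bounded and positive definite, and it acts on each $y_m^{\mathcal I}$ by an invertible linear map.

We say that the process *arrives at plateau $j$* if there are times $\theta$ and values $r_m(\theta)$ with the following properties.

1. We have $\theta/L\to\kappa>0$ and $r_m(\theta)=N^{b_m\kappa-1/2+o(1)}$. If $j<M$, then $\kappa<1/(2b_{j+1})$.
2. We have $v(\theta)\to0$, $\hat D^{\mathcal I}(\theta)\to\hat D_{\rm in}\succ0$ and $y_m^{\mathcal I}(\theta)\to\Phi_m\Gamma_m$, where each linear map $\Phi_m:\mathbb R^K\to\mathbb R^{\mathcal I}$ is onto.
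3. The matched state, $\hat D_{\rm in}$ and the $\Phi_m$ depend only on $\Gamma_1,\dots,\Gamma_j$.

Step 1 proves arrival at plateau 0. After any arrival, the forcing of Lemma 1 is bounded by a negative power of $N$ in the variables $(v,\omega)$. Over times $O(L)$ it contributes $o(1)$ to every estimate below, and we omit it.

**Step 3: crossing a plateau.** Suppose that the process arrives at plateau $j$. If $j<M$, define $\theta'$ by $r_{j+1}(\theta')=1$. Then $\theta'/L\to1/(2b_{j+1})$. Since the $b_m$ are distinct, $r_m(\theta')\to0$ for $m>j+1$. If $j=M$, then $r=0$ and we let $\theta'$ be any large multiple of $L$. In both cases $r(\tau)\le Ce^{-\lambda(\theta'-\tau)}$ for $\tau\le\theta'$.

We claim that, for a large constant $s_0$, the variable $\omega$ stays bounded on $[\theta,\theta'-s_0]$ and
$$|v(\tau)|\le o(1)+Ce^{-\lambda(\theta'-\tau)},\qquad \limsup_{N\to\infty}|\omega(\theta'+s)-\omega_{\rm out}|\le Ce^{\lambda s}\quad(s\le-s_0).\tag{12}$$
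The limit $\omega_{\rm out}$ again has the form described in properties 2 and 3. The estimates below improve on the conditions under which Eq. (10) holds, so these conditions persist by continuity.

*Case 1: $\varepsilon L$ has a finite limit.* Equation (10) gives
$$|v|\le o(1)\,e^{-\lambda(\tau-\theta)}+C\delta+Ce^{-\lambda(\theta'-\tau)} .$$
Since $\delta^2L\to0$, we obtain $\int_\theta^\tau|\Upsilon|\le o(1)+Ce^{-2\lambda(\theta'-\tau)}$. The elapsed slow time $\delta(\theta'-\theta)$ has a finite limit. Comparing with Eq. (11) by Gronwall's inequality proves the claim.

*Case 2: $\varepsilon L\to\infty$, so that $\delta=\varepsilon$.* Under Eq. (11), $\hat D^{\mathcal I}$ tends exponentially to $(n/2a)I$. The propagator of $y_m^{\mathcal I}$, divided by a scalar exponential, therefore tends to an invertible matrix.

Apply the argument of Case 1 on slow-time intervals whose length grows slowly enough. After increasing $\theta$ by $o(L)$ and rescaling each $r_m$ by $N^{o(1)}$, we may assume that $\hat D_{\rm in}=(n/2a)I$.

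Now restrict Eqs. (3) to states that share the symmetries of the matched state. For these, only the matched entries of $R$ are nonzero, $D$ is diagonal, and $\hat D^{\mathcal I}=\hat qI$. Apply the implicit function theorem first to $v$, and then to the $\hat q$ equation divided by $\delta$. This gives an exact equilibrium with $v_*=O(\delta)$ and $\hat q_*=n/(2a)+O(\delta)$.

At this equilibrium $H_m-S$ is diagonal, and it equals a scalar $b_m+O(\delta)$ on $\mathcal I$. We use this scalar as the growth rate of $r_m$, which leaves the stated asymptotics of $\theta'$ and $r$ unchanged. When $r=0$, the point $(v_*,\hat q_*I,y^{\mathcal I})$ is then stationary for every $y^{\mathcal I}$.

Put $\tilde v=v-v_*$ and $\tilde D=\hat D^{\mathcal I}-\hat q_*I$. At $v=v_*$ and $r=0$, the $\omega$-derivatives of $\dot v$ and of $\Upsilon$ are $O(\delta)$ and $O(\delta^2)$ respectively. The linearization of the first equation in (11) is $-n$. For small $\tilde D$, subtracting the stationary point thus gives
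$$\frac{d|\tilde v|}{d\tau}\le-\lambda|\tilde v|+C(\delta|\tilde D|+r),\qquad \frac{d|\tilde D|}{d\tau}\le-\frac{n\delta}2|\tilde D|+C(|v|+\delta)|\tilde v|+Cr,$$
$$|\dot y^{\mathcal I}|\le C(|\tilde v|+\delta|\tilde D|+r).$$
For a small constant $c_1>0$ there is consequently $c_2>0$ such that
$$\frac d{d\tau}\big(c_1|\tilde v|+|\tilde D|\big)\le-c_2\big(|\tilde v|+\delta|\tilde D|\big)+Cr .$$
Integration bounds $|\tilde v|$, $|\tilde D|$ and $\int_\theta^\tau|\dot y^{\mathcal I}|$ by $o(1)+C\int_\theta^\tau r$. This proves Eq. (12).

**Step 4: the transition.** Let $j<M$ and $s=\tau-\theta'$. By Eq. (12) and the Arzelà–Ascoli theorem, $(v,\omega)$ has subsequential limits on $s\le-s_0$. Each limit solves the system with $\delta=0$, $r_{j+1}=e^{b_{j+1}s}$, all later $r_m=0$, and $\varepsilon/\delta$ replaced by its limit. Each tends exponentially to $(0,\omega_{\rm out})$ as $s\to-\infty$.

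There is only one such solution. Indeed, the distance $d$ between two of them obeys $d'\le Ce^{\lambda s}d$ and tends to zero at $-\infty$.

By Sec. III C, the limit system preserves the set on which $U$ and the active parts of the $y_m$ vanish. Near $s=-\infty$ these components therefore contract at rate $\lambda$, with no source term. Being bounded as $s\to-\infty$, they vanish identically. Hence the active students stay fixed, and the idle ones move on the axis $e_{j+1}$ according to Eq. (4).

The vector $Y$ of Lemma 2 is the $y_{j+1}^{\mathcal I}$ component of $\omega_{\rm out}$. Conditionally on $\Gamma_1,\dots,\Gamma_j$, it is a surjective linear image of $\Gamma_{j+1}$, hence a nondegenerate Gaussian vector. Its entries almost surely have distinct nonzero moduli. By Lemma 2, the limit trajectory converges exponentially to a $(j+1)$-matched state, whose idle set $\mathcal I'$ is $\mathcal I$ without the winner.

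It remains to transport the other variables. We use Levinson's theorem [16]: if $\mathsf A$ is a constant diagonal matrix and $\mathsf B$ is integrable on a half-line, then $y'=(\mathsf A+\mathsf B(s))y$ has a basis of solutions $e^{\mathsf A_{kk}s}(\mathbf e_k+o(1))$, where $\mathbf e_k$ are the coordinate vectors.

For $m>j+1$, Eq. (9) is a linear equation for $y_m$ in $\mathbb R^{\mathcal I}$. Its matrix tends exponentially to zero at $-\infty$. At $+\infty$ it tends exponentially to a diagonal matrix that is negative at the winner and zero on $\mathcal I'$. So $y_m(-\infty)\mapsto y_m(+\infty)$ is a surjection $\mathbb R^{\mathcal I}\to\mathbb R^{\mathcal I'}$, determined by $\Gamma_1,\dots,\Gamma_{j+1}$.

In the same way, the equation $y'=-Sy$ defines a surjection $\Psi$. The matrix $\hat D(s)$ converges, and its entries outside $\mathcal I'\times\mathcal I'$ tend to their new stationary values. Since $\mathcal N\succeq0$,
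$$\hat D^{\mathcal I'}(+\infty)\succeq\Psi\,\hat D^{\mathcal I}(-\infty)\,\Psi^\top\succ0 .$$

By continuous dependence, the process converges to the limit trajectory on every compact interval of $s$. Take $\theta'+s_N$ as the new $\theta$, with $s_N\to\infty$ slowly enough. This gives arrival at plateau $j+1$, with $\kappa=1/(2b_{j+1})$.

By induction the process visits all plateaus. Equation (7) follows from Step 1 and Eq. (12), because $D=O(\delta)\to0$ on the plateaus. ∎

### B. The meta-generalization error

The error is a continuous function of $(R,D)$. Expanding its square at a $j$-matched state gives
$$\epsilon_g^{\rm meta}=\frac1{\pi M}\Big[\bar f-\sum_{m\le j}c\,\big(2F_m(z_m)^2-cW_m(z_m,z_m)\arcsin z_m^2\big)\Big].\tag{13}$$
Under the hypotheses of Theorem 1, this is the limiting error between $t_j$ and $t_{j+1}$.

The equation $\Lambda(z,z)=1$ and the inequality $\arcsin z^2\le(z/\beta)F$ give $cW\arcsin z^2\le\sqrt2F^2$. Every term of the sum is therefore positive, and the learning curve is a staircase with exactly $M$ drops.

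The final error is in general positive, since a single noisy gradient step does not fit the head exactly and $\ell_m<\sqrt{T_m}$. It tends to zero if $P\to\infty$, the norms approach a common value, and $\eta_w=\eta_*(\infty)$. In that limit $z_m\to\beta_m$ and $cf_m\to1$.

### C. The inner learning rate and overparameterization

When $K>M$, Theorem 1 says that FO-ANIL prunes the student to the width of the teacher without any explicit regularization. The threshold for this behavior cannot be lowered uniformly in $P$.

**Proposition 1.** *Let $K>M$ and $\eta_w<\eta_*(\infty)$. For all large $P$, every equilibrium of the mean flow with one nonzero student on each teacher axis and the other students at zero is linearly unstable.*

*Proof.* Take a teacher with $cf<1$. Uniformly on $(0,1)^2$, we have $W(z,z')=F(z)F(z')[1+O(1/P)]$. At $P=\infty$, the function $\Lambda(z,z)$ is increasing and equals $cf$ at $z=\beta$. For large $P$, every root of $\Lambda(z,z)=1$ thus exceeds $\beta$ by a fixed margin. At such a root,
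$$\Lambda(0,z)=[1+O(1/P)]\sqrt{\frac{1-z^4}{1-\beta^2z^2}}<1 .$$
By Eq. (4), an idle student grows along this axis at the rate $b\,[1-\Lambda(0,z)]>0$. ∎

The case study of Ref. [7] has $K=M=3$ and squared norms $1,2,3$. There $\eta_*(\infty)=9$, and condition (a) reads $P\ge14$. The value $\eta_w=9$, at which specialization was observed, is therefore covered by Theorem 1 for small $\eta_J$.

That study also found a long plateau on which all students share one teacher unit, starting from equal initial overlaps. In the regime of Theorem 1, a random start produces no such plateau on the time scale $t_m$.

### D. Teachers with equal norms

When the norms coincide, all columns of $R$ emerge together, and the competition no longer reduces to one axis. For large $\eta_w$, a different mechanism takes over: the learner first finds the teacher subspace and then rotates within it.

**Theorem 2.** *In the model of Sec. II, let $K=M$, $T_1=\dots=T_M>0$ and $P,V\ge1$. For every $p\in(0,1)$ there is $\eta_0$ with the following property. If $\eta_w\ge\eta_0$ is fixed, $N\to\infty$ and $\eta_J\to0$, then Eq. (7) holds with $t_1=\dots=t_M$ on an initialization event of probability at least $1-p$.*

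We use the following fact about $\|O\|_4^4=\sum_{k,m}O_{km}^4$ on the orthogonal group. The signed permutations are nondegenerate maxima, and the Hessian at every other critical point has a positive eigenvalue. This was proved by Boumal and, independently, by Jin [17], settling a conjecture of Zhai *et al.* [18].

*Proof.* Write $b=b_m$. Steps 1–3 apply to plateau 0 with all $r_m$ equal. The matrix $\hat D$ is scalar there, so Eq. (11) multiplies all $y_m$ by the same positive number. As in Step 4, the process converges to the solution of the mean flow with $e^{-bs}R(s)\to\Gamma=(\Gamma_1,\dots,\Gamma_M)$ at $-\infty$, up to a shift of time.

If this solution tends to an $M$-matched state, Lemma 3(b) and Step 3 complete the proof. It suffices to show that, for almost every $\Gamma$, this happens for all large $c$.

By symmetry, Eq. (2) gives $W=W_0RR^\top+O(|R|^4)$ with a scalar $W_0>0$. Put $R=\varsigma O$ with $\varsigma^2=b/(cW_0)$. The mean flow becomes
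$$\dot O=b(I-OO^\top)O+\varsigma^2\big[\tfrac23b^2O^{\circ3}-S_1(O)\,O\big]+O(\varsigma^4).\tag{14}$$
Here $O^{\circ3}$ is the entrywise cube, $S_1(O)$ is symmetric, and the field is smooth in $(O,\varsigma)$.

At $\varsigma=0$, the orthogonal group is a compact manifold of equilibria. Its normal directions are $\Sigma O$ with $\Sigma$ symmetric, and they have eigenvalue $-2b$. The trajectory issued from an invertible $\Gamma$ keeps its singular vectors. It converges to the polar factor of $\Gamma$, which is Haar distributed.

By Fenichel's theorem [19], a compact normally attracting manifold of equilibria persists for small $\varsigma$. It attracts a fixed neighborhood, with an asymptotic phase that is continuous in $\varsigma$. To leading order in $C^1$, the flow on it is the perturbation projected along the normal directions. This projection removes $S_1O$ and leaves
$$\dot O=\varsigma^2\big[\tfrac16b^2\operatorname{grad}\|O\|_4^4+o(1)\big].$$

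Every trajectory of this analytic gradient flow converges, by Łojasiewicz's theorem. By the center-stable manifold theorem, the critical points with an unstable direction attract only a null set. So for almost every $\Gamma$, the gradient flow carries the polar factor to a signed permutation.

That sink persists for small $\varsigma$, is locally unique, and attracts a fixed neighborhood. The trajectory issued from $\Gamma$ depends continuously on $\varsigma$ at each fixed time, so it reaches the sink for all small $\varsigma$. Finally, $\ell_m/\varsigma\to1$, so the sink is the matched state. ∎

## V. Conclusion

For orthogonal erf teachers with distinct norms, and under the conditions of Theorem 1, online FO-ANIL finds every hidden unit from a random start. Finite training sets first erase the random initial weights, as in the linear case [4]. The teacher directions then emerge in order of their norms. Each is captured by a single student, and the other students return to zero, where they remain available for the next direction.

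Several cases are not covered: nonorthogonal teachers, widths growing with $N$, large outer learning rates, and ties among the norms beyond Theorem 2. The regime below the threshold is also open. Proposition 1 suggests that surplus students are recruited there, in line with the duplicated units seen numerically in Ref. [7].

## Appendix A: Self-averaging at Finite $P$ and $V$

We prove Lemma 1. One task changes the order parameters by
$$\Delta R_{km}=\gamma\,\Xi_k\cdot e_m,\qquad \Delta D_{kl}=\gamma\,(\Xi_k\cdot J_l^\perp+J_k^\perp\cdot\Xi_l)+\gamma^2\,\Xi_k^\perp\cdot\Xi_l^\perp .$$
We have $|h_k^\nu|\le C|u|^2$, and $\xi^{\nu\perp}\cdot\xi^{\nu'\perp}=N\delta_{\nu\nu'}+O(\sqrt N)$ in every $L^p$ with $p<\infty$.

On a bounded set, the conditional mean of the increment is therefore $\gamma$ times the right-hand side of Eqs. (3), up to $O(\gamma^2\sqrt N)$. Its conditional second moment is at most $C(\gamma^2+\gamma^4N^2)\le C\gamma^2$.

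Let $X(\tau)$ be the value of $(R,D)$ after $\lfloor\tau/\gamma\rfloor$ tasks. Let $\mathcal E(\tau)$ be $X(\tau)-X(0)$ minus the integral of the right-hand side of Eqs. (3) along $X$. Then $\mathcal E$ is the sum of three terms:

- a rounding error $O(\gamma)$;
- a bias $O(\varepsilon\tau/\sqrt N)$;
- a martingale with second moment at most $C\gamma\tau$.

Doob's inequality on dyadic time intervals gives
$$\sup_\tau\frac{|\mathcal E(\tau)|}{1+\tau}=O_{\mathbb P}\big(\sqrt{\varepsilon/N}\big).$$
The path $X-\mathcal E$ is Lipschitz and solves Eqs. (3) with a forcing $O(|\mathcal E|)$. ∎

## Appendix B: Monotonicity of the Competition

We prove Lemma 2(i). Here and in Appendix C we use Chebyshev's association inequality. Under any probability measure, two functions of $|x|$ that are monotone in the same direction have nonnegative covariance, and two that are monotone in opposite directions have nonpositive covariance.

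**Dependence on the first argument.** The elasticity $x\phi'(x)/\phi(x)$ decreases in $|x|$, since its reciprocal is $\int_0^1e^{x^2(1-s^2)/2}ds$. Hence $\partial_z\log|\phi_z(x)|$ decreases in $|x|$, and $\phi_{z'}/\psi$ is nondecreasing in $|x|$ for $z'\le\beta$. The product $\psi\phi_{z'}$ is also nondecreasing in $|x|$, and so is $\Omega_{z'}/\psi$.

The ratio $W(z,z')/F(z)$ is the mean of $\Omega_{z'}/\psi$ under the Gaussian measure weighted by $\phi_z\psi$. Its $z$-derivative is the covariance of $\Omega_{z'}/\psi$ with $\partial_z\log|\phi_z|$, and is therefore nonpositive. The square root in $\Lambda$ has logarithmic derivative
$$-\frac{z(\beta^2-z'^2)}{(1-\beta^2z^2)(1-z^2z'^2)}\le-z(\beta^2-z'^2).$$
This proves the first assertion.

**The diagonal.** The function $W(z,z)$ is a nonnegative combination of $F^2$, $\arcsin z^2$ and $\mathbb E[\psi^2\phi_z^2]$. We claim that each of these three functions, denoted $Z$, satisfies
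$$Z'/Z\ge\beta z\,F'/F .\tag{B1}$$

For $F^2$ this is immediate. For $\arcsin z^2$ it follows from $\arcsin z^2\le F$ and $1-z^4\le2(1-\beta^2z^2)$.

For the third function, $0\le\psi\phi_z\le\pi/2$ gives $Z\le\pi F/2$. Differentiate $Z$ and $F$ in $\ell$, and absorb the factor $\phi'(\ell x)$ into the Gaussian weight. This gives
$$\frac{Z'}{F'}=\frac{2\langle\tilde\psi^2\tilde\phi\rangle}{\langle\tilde\psi\rangle}\ge2\langle\tilde\psi\rangle\langle\tilde\phi\rangle,\qquad \tilde\psi=\phi\big(\sqrt{T(1-z^2)}\,x\big),\quad\tilde\phi=\phi(zx),$$
where $\langle\cdot\rangle$ is the mean under the density $xe^{-x^2/2}$ on $x>0$. Since $\langle\phi(sx)\rangle=\sqrt{\pi/2}\;s/\sqrt{1+s^2}$ and $z\le\beta$,
$$\frac{Z'}{F'}\ge\pi\beta\sqrt{\frac{1-z^2}{1-\beta^2z^2}}\;\frac z{\sqrt{1+z^2}}\ge\frac{\pi\beta z}{1+z^2}\ge\frac{\pi\beta z}2 .$$
This proves Eq. (B1). Consequently
$$z\frac d{dz}\log\frac{W(z,z)}{F(z)}\ge-(1-\beta z)\frac{zF'}F>-\frac1{1+\beta z}\ge-\frac1{1+z^2} .$$

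The remaining factor of $\Lambda(z,z)$ satisfies
$$z\frac d{dz}\log\Big[z\sqrt{\frac{1-\beta^2z^2}{1-z^4}}\Big]\ge1-\frac{z^2}{1-z^2}+\frac{2z^4}{1-z^4}=\frac1{1+z^2} .$$
Adding the two inequalities gives $\frac d{dz}\Lambda(z,z)>0$. Finally, $\Lambda(z,z)\to0$ as $z\to0$, and $\Lambda(\beta,\beta)>1$ by Eq. (5). ∎

## Appendix C: Stability of the Matched States

We prove Lemma 3.

### 1. The idle block

The idle blocks of $S$, $H_m-b_m$ and $\mathcal N$ vanish when all idle students are zero. They are unchanged when all idle students change sign. Their linear parts can therefore involve only $D^{\mathcal I}$.

To compute these parts, keep the active students at their matched values and take the idle ones orthogonal to the teacher span. For idle $k,l$ we then have $F_{km}=0$ and $W_{kl}=\vartheta\bar fD_{kl}+O(|D|^2)$. The term in braces in $S$ is $O(|D|^2)$. This gives the first two expansions in Eq. (6).

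In the same configuration, $\hat w_k=P^{-1}\sum_\mu\hat\sigma^\mu x_k^\mu$ to leading order. The $x_k^\mu$ are independent of the labels and of the active fields. The third expansion follows, with
$$n=\frac1{VP^2}\,\mathbb E\Big[\Big(\hat\sigma-c\sum_{i\notin\mathcal I}\hat w_i\phi(x_i)\Big)^2\sum_\mu(\hat\sigma^\mu)^2\Big]>0 .$$

### 2. Reduction to pairs

Relabel the students so that $J_m=\ell_me_m$ for $m\le j$. The state is fixed by the sign change of any idle row of $R$, and by the simultaneous sign change of row $m$ and column $m$. These symmetries and the decoupling of the axes split the Jacobian into three kinds of blocks.

- The entry $R_{mm}$ is stable, because $\Lambda_m(z,z)$ has positive derivative.
- The entry $R_{km}$ with $k$ idle has the rate $b_m[1-\Lambda_m(0,z_m)]$, which is negative by Lemma 2(i).
- Each pair $(R_{mm'},R_{m'm})$ with $m\ne m'$ forms a $2\times2$ block.

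Consider one such pair. Call its indices 1 and 2, with $b_1\ge b_2$, and abbreviate $\Omega_{z_m}$ for teacher $m$ by $\Omega_m$. Define
$$\Delta_m=f_m-\frac{\mathbb E[\psi_m^2\,\phi'(\ell_mx)]}{\mathbb E[\phi'(\ell_mx)]}=\arcsin b_m-\arcsin\tilde b_m,\qquad \tilde b_m=\frac{b_m(1-z_m^2)}{1-b_mz_m^2},$$
$$p_1=cz_1\mathbb E[x\Omega_1]-c\vartheta z_1^2\Delta_2,\qquad p_2=cz_2\mathbb E[x\Omega_2]-c\vartheta z_2^2\Delta_1 .$$
Both $p_1$ and $p_2$ are positive, since $\mathbb E[x\phi_z]=z$ and $0\le\Delta_m\le f_m$.

Use the coordinates $X_1=\sqrt{1-z_1^2}\,R_{12}/z_2$ and $X_2=\sqrt{1-z_2^2}\,R_{21}/z_1$. Differentiating Eq. (2), with $\mathbb E\phi'(\ell_mx)=\sqrt{1-z_m^2}$, gives $cW_{12}=p_2X_1+p_1X_2$ to first order. The linearized mean flow is then
$$\dot X_1=-(1-z_1^2)\big[(G_1+p_2)X_1+p_1X_2\big],\qquad \dot X_2=-(1-z_2^2)\big[p_2X_1+(G_2+p_1)X_2\big],$$
where $G_1=A_1-b_2>0$ and $G_2=A_2-b_1$. This block is Hurwitz provided that
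$$G_1(G_2+p_1)+G_2\,p_2>0 .\tag{C1}$$
Indeed, Eq. (C1) says that the determinant is positive. This forces $G_2+p_1>0$, so the trace is negative.

If $G_2\ge0$, Eq. (C1) is immediate. Suppose that $G_2<0$. Then $|G_2|<1-b_2$ and $G_1>|G_2|+A_2-b_2$. Since $A_2-b_2\ge\frac23b_2^2z_2^2$,
$$\frac{G_1}{|G_2|}>1+\Theta z_2^2,\qquad \Theta=\frac23\,\frac{T_2^2}{1+T_2} .\tag{C2}$$

We shall use two identities at the root $z=z_m$. Both follow from the definition of $\Lambda$:
$$cz\,\mathbb E[x\Omega]=b\,\Lambda(0,z)>b,\qquad cW(z,z)=A\sqrt{1-z^4} .\tag{C3}$$

### 3. Condition (a)

*Lower bound on $p_1$.* From $1-b=(1-\tilde b)(1-bz^2)$ we get
$$\Delta\le2\big(\sqrt{1-\tilde b}-\sqrt{1-b}\big)\le2bz^2 .$$
Association gives $\mathbb E[(x\psi)(\psi\phi_z)]\ge\beta F$, so $\mathbb E[x\Omega]\ge\beta F\ge bz$. By Eq. (C3), $cz^2\le\Lambda(0,z)$. Since $\vartheta<1/2$,
$$p_1\ge\Lambda_1(0,z_1)(b_1-\vartheta\Delta_2)\ge b_1-2\vartheta b_2z_2^2 .$$
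It follows that
$$G_2+p_1\ge A_2(1-2\vartheta z_2^2).\tag{C4}$$

*Upper bound on $p_2$.* We have $\mathbb E[(zx-\phi_z)\psi]=\beta z-F\le0$ and $\mathbb E[(zx-\phi_z)\phi_z]=z^2-\arcsin z^2\le0$. Hence
$$cz\,\mathbb E[x\Omega]\le cW(z,z)+c\vartheta\,\mathbb E[(zx-\phi_z)\psi^2\phi_z].$$

The function $x/\phi_z$ increases in $|x|$, and $\psi^2\phi_z/x^3$ decreases. Association under the weight $x^3\phi_z$ gives
$$\frac{z\,\mathbb E[x\psi^2\phi_z]}{\mathbb E[\psi^2\phi_z^2]}\le\frac{z\,\mathbb Ex^4}{\mathbb E[x^3\phi_z]}=\frac3{3-z^2}\le1+\frac{z^2}2 .$$

The function $\psi\phi_z/x^2$ decreases in $|x|$. Two applications of association under the weight $x^2$ give $\mathbb E[\psi^2\phi_z^2]\le F\,\mathbb E[x^2\psi\phi_z]\le3F^2$. Jensen's inequality gives $F^2\le W(z,z)$. Together with Eq. (C3), these bounds yield
$$p_2\le A_2\big(1+\tfrac32\vartheta z_2^2\big).\tag{C5}$$

By Eqs. (C2), (C4) and (C5), the left-hand side of Eq. (C1) exceeds
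$$|G_2|\,A_2\,z_2^2\,\big[\Theta(1-2\vartheta)-\tfrac72\vartheta\big].$$
This is positive when $P>2+\frac{21}4(1+T_2)/T_2^2$, which condition (a) guarantees.

### 4. Condition (b)

Since $G_1>|G_2|$, it suffices to prove that $G_2+p_1-p_2>0$ for large $c$. Put
$$E(b)=b\Big(\frac{1-b}{1+b}\Big)^{1/2},\qquad \tilde E(b)=b\Big(\frac{1-b}{1+b}\Big)^{3/2}\Big(1+\frac{2b}3\Big).$$
Integration by parts gives $\mathbb E[(x^2-1)\psi^2]=2E$ and $\mathbb E[(x^4-3x^2)\psi^2]=6\tilde E$. We also have $\Delta=Ez^2+O(z^4)$, and $\phi_z=zx-\frac16z^3(x^3-3x)+O(z^5)$ in $L^2$.

As $c\to\infty$, the equation $\Lambda_m(z_m,z_m)=1$ gives
$$\frac1{cz_m^2}\to1-\vartheta+\vartheta\,\frac{\bar f+2E_m}{b_m},$$
where $E_m=E(b_m)$. The right-hand side decreases in $b_m$, so $\lim z_2/z_1\le1$. Using Eq. (C3) and the expansions above,
$$G_2+p_1-p_2=\tfrac23b_1^2z_1^2-\tfrac16(1-\vartheta)\,c\,(b_1^2z_1^4-b_2^2z_2^4)+c\vartheta\big[z_1^4\tilde E_1-z_2^4\tilde E_2+z_1^2z_2^2(E_1-E_2)\big]+O(c^{-2}).$$
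After division by $cz_1^4$, the limit is at least $\frac12(1-\vartheta)b_1^2+\vartheta\,\Pi$, where
$$\Pi=\tfrac23b_1(\bar f+2E_1)-(\tilde E_2-\tilde E_1)_+-(E_2-E_1)_+ .$$

It remains to show that $\Pi>0$. From $\bar f>b_1$ and $E(b)\ge b(1-b)$, the first term exceeds $\frac23b_1^2(3-2b_1)$. Both $E$ and $\tilde E$ are log-concave. The function $E$ increases on $(0,3/5]$ and is everywhere below $0.31$. The function $\tilde E$ increases on $(0,1/3]$ and is everywhere below $0.15$. There are three cases.

- If $b_1\le1/3$, both positive parts vanish.
- If $1/3\le b_1\le3/5$, then $\Pi>14/81-0.15>0$.
- If $b_1\ge3/5$, then $\Pi>b_1+b_1^2-\frac43b_1^3-0.46\ge\frac23-0.46>0$.

Thus Eq. (C1) holds for every $P\ge1$ once $c$ is large. ∎
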